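# Exact covariance completion by convex optimization for linear systems with randomly perturbed outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance completion infers the unmeasured correlations of a stochastically forced linear system through a convex program that penalizes the number of input channels. We give conditions under which this program returns the true covariance. We consider stable complex-valued systems with orthonormal input directions, whose output matrix carries a known Gaussian perturbation. Suppose that the dynamics satisfy two rank conditions and that the regularization parameter is large enough. Then, with probability exponentially close to one, every covariance generated through $s$ unknown channels is recovered exactly from the correlations within disjoint groups of order $s$ outputs. No correlation between different groups is needed. The amount of data is optimal up to a constant when the numbers of outputs and states are comparable. Every other nearly regular pattern works with order $s\log p$ correlations for each of the $p$ outputs, and recovery is stable under data errors and approximate sparsity. At a fixed ratio of states to outputs, the constants are independent of dimension and polynomial in the conditioning and in the inverse size of the perturbation. The rank conditions are void when outputs outnumber states by a fixed factor, and their qualitative versions are necessary for any method.

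## I. Introduction

Physical models and statistical data often disagree, and the data are seldom complete. In fluid mechanics, for instance, velocity correlations are far easier to obtain at one point than between two points. Covariance completion addresses both difficulties. It seeks a simple modification of a linear model that reproduces the known correlations, and it uses the modified model to predict the others [1]–[4].

Zare, Mohammadi, Dhingra, Georgiou, and Jovanović [1] measure simplicity by the number of input channels through which the model is modified. They relax this count to a group-sparsity penalty and develop algorithms for the resulting convex program. In a channel flow, they recover 82% of the output covariance from one-point data, and they attribute this to the Lyapunov constraint. Their theory concerns convergence to the minimizer. It leaves open when the minimizer is the true covariance and how much data this takes. We answer these questions in the framework of smoothed analysis [5], in which an arbitrary output matrix receives a small random perturbation.

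Section II reviews earlier work and summarizes the contribution. Section III states the problem and the assumptions. Section IV contains the recovery theorem and its converse, Section V gives three examples, and Section VI concludes. Technical proofs are in the appendix.

## II. Motivating applications and contribution

### A. Completion of one-point statistics

The covariances that a linear system can sustain are characterized by a Lyapunov-type equation [6], [7]. This equation was combined with a nuclear norm penalty in [2], [3] and with a row-sparsity penalty in [1]. For a completely known covariance, [2] determines the least number of freely chosen input directions. For a partially known one, the evidence in [1]–[4] that the missing entries are predicted correctly is computational. Work on Lyapunov models in statistics, such as [8], treats the different problem of identifying the dynamics from the whole covariance.

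### B. Matrix completion and stitching

One-point statistics form a block-diagonal pattern. The same pattern arises when separate populations of neurons are recorded in separate sessions. It is out of reach of low-rank matrix completion, because changing the sign of all variables in one block preserves both the rank and the data.

Accordingly, exact recovery theorems for low-rank matrices require random sampling [9] or a well-connected deterministic pattern [10], [11]. For example, [10] recovers strongly incoherent matrices of rank $r$ from expander graphs of degree of order $r^2$. Completion from principal submatrices relies on overlaps at least as large as the rank [12]. Nonnenmacher, Turaga, and Macke [13] observed that dynamics can replace overlap when time-lagged correlations are available; see also [14]. We use equal-time correlations only.

Convex recovery is also known for low-rank Hankel structure under random sampling [15], and for structured covariances when each measurement has its own random sensing vector [16]. In our setting the covariance has full rank, and all measurements reuse the same outputs, which may be fewer than the states.

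### C. Main contribution

We prove that, under the assumptions of Section III, the program of [1] recovers every $s$-channel covariance exactly at a finite regularization parameter. To our knowledge, this is the first recovery guarantee for that program from incomplete data. The pattern is deterministic and may be disconnected, and no incoherence is required of the unknown covariance. For one-point statistics, the amount of data has no logarithmic factor. We also show that an observability condition, a controllability condition, and a parameter count are necessary for every method. Our sufficient conditions on the dynamics and the pattern are quantitative versions of these three.

## III. Problem formulation

Consider the system
$$\dot x=Ax+Bu+w,\qquad y=Cx, \tag{1}$$
where $x\in\mathbb C^n$, $u\in\mathbb C^m$, $y\in\mathbb C^p$, and $w$ is white noise with covariance $V\succ0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i$ for the $i$th largest singular value, and $B_S$ for the columns of $B$ indexed by $S$. All projectors are orthogonal. Let
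$$\mathcal A(X):=AX+XA^*,\qquad \mathcal B(Y):=BY+Y^*B^*.$$
A pair $(X,Y)$ is *admissible* if
$$\mathcal A(X)-\mathcal B(Y)+V=0,\qquad X\succ0. \tag{2}$$
In that case, $X$ is the stationary covariance under the feedback $u=-YX^{-1}x$. We call $X$ an *$s$-channel covariance* if (2) holds for some $Y$ with at most $s$ nonzero rows. Neither the positions nor the values of these rows are known.

### A. Dynamics and outputs

The output matrix is
$$C=C_0+\frac{\tau}{\sqrt p}\,\Gamma,\qquad 0<\tau\le1, \tag{3}$$
where $C_0$ is deterministic and $\Gamma$ is *standard*: its entries are independent circular complex Gaussians of unit variance. The matrices $A,B,C,V$ are known.

**Assumption 1.** The matrix $A$ is Hurwitz, $\|A\|\le1$, $\|C_0\|\le1$, $B^*B=I$, and $\int_0^\infty \mathrm e^{A^*t}\mathrm e^{At}\,\mathrm dt\preceq\kappa I$ with $\kappa\ge1$.

The two norm bounds fix the units of time and output. Both examples in [1] have $B=I$.

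**Assumption 2.** There are integers $\ell,k\ge1$ and numbers $\eta\in(0,1)$, $\beta\in(0,1]$ such that $n\le\ell\mu$, where $\mu:=(1-\eta)p$. If $\ell\ge2$, then in addition:

1. for every $z\in\mathbb C$, at most $\mu$ singular values of $A-zI$ are smaller than $\beta$;
2. $\|[\,B_S\ \ AB_S\ \cdots\ A^{\ell-1}B_S\,]\,a\|\ge\beta\|a\|$ for all $a$ and all $S$ with $|S|\le k$.

If $n\le(1-\eta)p$, we can take $\ell=\beta=1$ and any $k$. The assumption then places no restriction on $A$ and $B$.

### B. Available statistics and the convex program

The symmetric zero-one matrix $E$ marks the known entries of $CXC^*$. We call $E$ a *block pattern* if the outputs are partitioned into groups, and $E_{ij}=1$ exactly when $i$ and $j$ belong to the same group.

**Assumption 3.** Every row of $E$ contains between $d$ and $2d$ ones.

Set $\lambda:=1$ for a block pattern and $\lambda:=1+\log p$ otherwise. With $\circ$ denoting the entrywise product, the normalized data map is
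$$\mathcal C(X):=\sqrt{p/d}\,\,(CXC^*)\circ E. \tag{4}$$
For $Q\succeq0$ and $R\succ0$, define the convex functions
$$f(X,Y):=\operatorname{trace}(QX+Y^*RYX^{-1}),\qquad g(Y):=\sum_{i=1}^m\|e_i^*Y\|.$$
Let $g_s(Y)$ be the value of $g$ after the $s$ largest rows of $Y$ are deleted.

**Problem 1.** Given data $G$, a tolerance $\epsilon\ge0$, and $\gamma>0$, minimize $f(X,Y)+\gamma g(Y)$ over the admissible pairs that satisfy $\|\mathcal C(X)-G\|_F\le\epsilon$.

For $\epsilon=0$, this is the covariance completion problem [1, Problem 2] with unit weights. A solution exists whenever the problem is feasible. Indeed, $Y$, $X$, and $YX^{-1/2}$ are bounded on sublevel sets. A null vector $v$ of a limiting $X$ would therefore satisfy $Yv=0$, and (2) would give $v^*Vv=0$.

## IV. Recovery guarantees

### A. Exact and stable recovery

The first proposition carries most of the difficulty. It has the form of a restricted eigenvalue inequality [17].

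**Proposition 1.** There is an exponent $a=a(\ell,\eta)$ for which the following holds with
$$M:=\left(\frac{2\kappa}{\tau\beta}\right)^{a}.$$
Let Assumptions 1–3 hold, let $C$ be given by (3), and let $d\ge M\lambda k$. With probability at least $1-2\mathrm e^{-p}$, all pairs $(H,Y)$ with $\mathcal A(H)=\mathcal B(Y)$ satisfy
$$\|H\|_F\le M\left(\|\mathcal C(H)\|_F+\frac{g(Y)}{\sqrt k}\right). \tag{5}$$

The proof factors $H$ through a controllability Gramian whose input weights are the row norms of $Y$. The data control the output correlations outside a small subspace of output directions. The Lyapunov equation then transfers this information to the unobserved directions.

The usual null-space argument does not lead from (5) to recovery, because $\mathcal B$ has a large kernel and a sparse $Y$ need not minimize $g$ among the matrices with the same image. The next proposition replaces that argument.

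**Proposition 2.** Let $B^*B=I$, let $Y_1$ have at most $s$ nonzero rows, and let $Z:=\mathcal B(\hat Y-Y_1)$ for an arbitrary $\hat Y$. There is a matrix $\Delta$ with $\mathcal B(\Delta)=Z$ and
$$g(\hat Y-\Delta)\le g(\hat Y)-\tfrac17\,g(\Delta)+2\sqrt s\,\|Z\|_F. \tag{6}$$

The two propositions yield the main result.

**Theorem 1.** Let Assumptions 1–3 hold, let $C$ be given by (3), and let the integer $s\ge1$ satisfy
$$k\ge(84M)^2s,\qquad d\ge M\lambda k.$$
With probability at least $1-2\mathrm e^{-p}$, the following holds simultaneously for all admissible pairs $(X_\star,Y_\star)$ and all $G,\epsilon$ with $\|\mathcal C(X_\star)-G\|_F\le\epsilon$. If $\gamma\ge\gamma_0$, then every solution $(\hat X,\hat Y)$ of Problem 1 satisfies
$$\|\hat X-X_\star\|_F\le6M\epsilon+\frac{3\,g_s(Y_\star)}{\sqrt s}. \tag{7}$$
Here,
$$\gamma_0:=\max\{1,\ 56(\kappa\|Q\|+\kappa\|R\|\varrho^2+\|R\|\varrho)\},\qquad
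\varrho:=\|X_\star^{-1}\|\big(8g(Y_\star)+f(X_\star,Y_\star)+\sqrt k\,\epsilon\big).$$
In particular, $\hat X=X_\star$ if $\epsilon=0$ and $Y_\star$ has at most $s$ nonzero rows.

*Proof.* We work on the event that (5) holds. Let $H:=\hat X-X_\star$ and $\zeta:=g_s(Y_\star)$. Write $Y_\star=Y_1+Y_2$, where $Y_1$ contains the $2s$ largest rows. Each row of $Y_2$ has norm at most $\zeta/s$, so $g(Y_2)\le\zeta$ and $\|Y_2\|_F\le\zeta/\sqrt s$.

Apply Proposition 2 with $2s$ in place of $s$, and set $\Delta_0:=\Delta-Y_2$ and $Y':=\hat Y-\Delta_0$. Then $\mathcal B(\Delta_0)=\mathcal A(H)$, and $(X_\star,Y')$ is feasible. Inequality (5) gives
$$\|H\|_F\le2M\epsilon+\frac{g(\Delta_0)}{84\sqrt s}. \tag{8}$$
Since $\|Z\|_F\le2\|H\|_F+2\zeta/\sqrt s$, inequalities (6) and (8) imply
$$\begin{aligned}g(Y')&\le g(\hat Y)-\tfrac17g(\Delta_0)+6\sqrt s\,\|H\|_F+7\zeta\\
&\le g(\hat Y)-\tfrac1{14}g(\Delta_0)+12M\sqrt s\,\epsilon+7\zeta.\end{aligned} \tag{9}$$

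Optimality and $\gamma\ge1$ give $g(\hat Y)\le g(Y_\star)+f(X_\star,Y_\star)$. Hence, by (9), the matrix $K:=Y'X_\star^{-1}$ satisfies $\|K\|\le\varrho$. The gradient of $f$ at $(X_\star,Y')$ is $(Q-K^*RK,\ 2RK)$.

The nuclear norm of $\Delta_0$ is at most $g(\Delta_0)$. By the Cauchy–Schwarz inequality, the nuclear norm of $H=-\int_0^\infty\mathrm e^{At}\mathcal B(\Delta_0)\mathrm e^{A^*t}\mathrm dt$ is at most $2\kappa g(\Delta_0)$. Optimality and convexity therefore yield
$$\gamma\big(g(\hat Y)-g(Y')\big)\le f(X_\star,Y')-f(\hat X,\hat Y)\le\frac{\gamma_0}{28}\,g(\Delta_0).$$
Together with (9), this gives $g(\Delta_0)\le28(12M\sqrt s\,\epsilon+7\zeta)$. Substitution into (8) proves (7). ∎

**Remark 1.** The choice $k=\lceil(84M)^2s\rceil$ shows that $d$ of order $\lambda s$ suffices. Further known entries can only increase the right-hand side of (5). The theorem thus also covers every pattern that contains one satisfying Assumption 3.

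**Remark 2.** The theorem does not assert that $\hat Y$ is sparse. After exact recovery, however, $\mathcal B(Y_\star)=\mathcal A(\hat X)+V$ is known. Take an orthonormal basis that extends the columns of $B$, and suppose that each active row of $Y_\star$ has more than $2s$ nonzero entries in it. The active channels are then exactly the rows of $\mathcal B(Y_\star)$ with more than $s$ nonzero entries.

### B. Necessity of the conditions

**Theorem 2.** Let $A$ be Hurwitz, $B^*B=I$, and $1\le s\le m$. Let $C$ and the symmetric pattern $E$ be arbitrary. If distinct $s$-channel covariances always produce distinct data $(CXC^*)\circ E$, then:

1. $(A,C)$ is observable, so every eigenvalue of $A$ has geometric multiplicity at most $p$;
2. $[\,B_S\ \ AB_S\ \cdots\ A^{\lceil n/p\rceil-1}B_S\,]$ has full column rank whenever $|S|\le s$;
3. $E$ contains at least $2ns-s^2$ ones.

Assumption 2 strengthens the multiplicity and rank conditions in three ways: it introduces the margin $\beta$, replaces $p$ by $(1-\eta)p$, and replaces $s$ by $k$. Under Assumption 3, the third condition forces $d\ge ns/(2p)$. For block patterns with $p$ comparable to $n$, the order of $d$ in Theorem 1 is therefore optimal.

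### C. Perturbed dynamics

The rank conditions hold with high probability near any stable matrix.

**Proposition 3.** Let $B^*B=I$, and let $A_0$ be Hurwitz with $\|A_0\|\le1/2$ and $\int_0^\infty\mathrm e^{A_0^*t}\mathrm e^{A_0t}\mathrm dt\preceq(\kappa/2)I$, where $\kappa\ge1$. Let $A:=A_0+\tau\Gamma'/\sqrt n$, where $\Gamma'$ is standard and $0<\tau\le c_0/\kappa$ for a small absolute constant $c_0$. Suppose that $\ell\ge2$, $p\ge2n/\ell$, and $1\le k\le n/(2\ell)$. With probability at least $1-2\mathrm e^{-n}$, the pair $(A,B)$ satisfies Assumptions 1 and 2 with $\eta=1/2$ and $\beta=(\tau/2)^{a'}$, where $a'$ depends only on $\ell$.

Thus, when $A$ and $C$ are perturbed independently, the number of outputs can be any fixed fraction of the number of states. Theorem 1 applies as soon as $d\ge M'\lambda s$ and $n\ge M's$, where $M'$ is a power of $2/\tau$ that depends only on $\ell$.

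## V. Examples

### A. The perturbation of the outputs is needed

Let $B=C=I$, let $A$ be any Hurwitz matrix, and suppose that $E_{ij}=0$ for some $i\ne j$. The matrix $H=e_ie_j^*+e_je_i^*$ is invisible in the data. It satisfies $\mathcal A(H)=\mathcal B(Y)$ with $Y=e_i(Ae_j)^*+e_j(Ae_i)^*$, which has two nonzero rows. Hence, even one missing correlation prevents the recovery of all two-channel covariances. Theorem 1 is false for $\tau=0$, and no perturbation of $A$ alone repairs it.

### B. The dynamics connect the groups

Let $p=n$ and $A=-I$, and take a block pattern with at least two groups. Let $b$ be a column of $B$, and let $D$ be the coordinate projector onto one group. Almost surely, $C$ is invertible and $Cb$ has no zero entry. With $v:=\mathrm i\,C^{-1}DCb$, the matrix $H=bv^*+vb^*$ uses one channel, and
$$CHC^*=\mathrm i\,(DCbb^*C^*-Cbb^*C^*D)$$
is nonzero but vanishes on the pattern. The slack $\eta$ therefore cannot be dropped.

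In contrast, suppose that Assumptions 1 and 2 hold with $\ell=2$ and $\eta=1/2$. For $d$ and $k$ as in Theorem 1, the same type of pattern then determines the correlations between all groups.

### C. Channel flow

The flow example in [1] has $n=2N$ and $p=3N$, with $N$ groups of three outputs. Its pattern contains $9N$ ones, which is less than $2ns-s^2$ for $s=3$ and $N\ge4$. By Theorem 2, these data can distinguish all $s$-channel covariances only if $s\le2$. Our constants are far too large for groups of size three, so Theorem 1 does not account for that particular computation. It concerns larger groups, such as measurement windows that contain many points.

## VI. Concluding remarks

Under Assumptions 1–3, with a randomly perturbed output matrix and sufficient regularization, group-sparse covariance completion is exact. For one-point statistics with comparable numbers of outputs and states, it needs only a constant multiple of the data that any method requires.

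The perturbation (3) mixes all state variables, and we have not optimized the exponent $a$. Guarantees for strictly local sensors, constants that remain bounded under mesh refinement, and the need for the factor $\log p$ with general patterns remain open.

## Appendix

### A. Gaussian estimates

Let $\Xi$ be a standard $h\times r$ matrix, and let $\Xi_0$ and $F$ be deterministic matrices of compatible sizes.

**(G1)** We have $\mathbf E\|\Xi F\|^2\le c\,(h\|F\|^2+\|F\|_F^2)$ with an absolute constant $c$. If $\psi$ is $1$-Lipschitz in the Frobenius norm, then $\mathbf P\{\psi(\Xi)\ge\mathbf E\psi(\Xi)+t\}\le\mathrm e^{-t^2}$. These follow from Chevet's inequality and Gaussian concentration [18].

**(G2)** If $\sigma_i(F)>0$, then
$$\mathbf P\{\|\Xi_0+\Xi F\|_F\le t\sqrt h\,\sigma_i(F)\}\le(\mathrm et^2)^{ih}.$$
To see this, restrict to the $i$ leading right singular vectors of $F$. The resulting vector in $\mathbb C^{ih}$ has density at most $(\pi\sigma_i(F)^2)^{-ih}$. Multiply by the volume of the ball.

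**(G3)** If $r\le h$ and $0<t\le1\le L$, then
$$\mathbf P\{\sigma_r(\Xi_0+\Xi)\le t\sqrt h,\ \ \|\Xi_0+\Xi\|\le L\sqrt h\}\le(10L)^{2h}t^{2(h-r)}.$$
Apply (G2), with $2t$ in place of $t$, to a $(t/L)$-net of the unit sphere with at most $(3L/t)^{2r}$ points.

**(G4)** If $z$ is a standard vector plus a deterministic vector and $\Psi\succeq0$, then $\mathbf P\{z^*\Psi z<t\operatorname{trace}\Psi\}\le\mathrm et$. For $\Psi\ne0$, use Markov's inequality and
$$\mathbf E\,\mathrm e^{-b z^*\Psi z}\le\det(I+b\Psi)^{-1}\le(b\operatorname{trace}\Psi)^{-1},\qquad b=(t\operatorname{trace}\Psi)^{-1}.$$

### B. Proof of Proposition 1

We write $x\lesssim y$ if $x\le(2\kappa/(\tau\beta))^{b}y$ for an exponent $b$ that depends only on $\ell$ and $\eta$. Set
$$\theta:=\eta/8,\qquad\xi:=\theta^2/10,\qquad\nu:=2\ell+4.$$
Since $p\ge d\ge M\lambda k$, a large enough exponent $a$ ensures
$$\mathrm e^{-\theta d/8}\le\theta,\qquad\theta d\ge8,\qquad(\ell+1)k\le\xi d,\qquad\ell k+\ell\le\eta p/4.$$
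By (G1) and $n\le\ell p$, the event $\mathcal E:=\{\|C\|\le L\}$ has probability at least $1-\mathrm e^{-p}$ for some $L=L(\ell)\ge1$. All conclusions below are drawn on $\mathcal E$. An event is *negligible* if its intersection with $\mathcal E$ has probability at most $\mathrm e^{-\nu p}$.

#### 1) Splitting the outputs

Place each output in a set $\mathcal J$ independently with probability $\theta$. Let $\mathcal I$ consist of the outputs outside $\mathcal J$ that have at least $\theta d/2$ neighbors in $\mathcal J$, with adjacency given by $E$. By Chernoff's inequality, an output fails to be in $\mathcal I$ with probability at most $\theta+\mathrm e^{-\theta d/8}\le2\theta$. We fix a realization with $|\mathcal I|\ge(1-2\theta)p$. It does not depend on $\Gamma$.

For $j\in\mathcal J$, let $D_j$ be the coordinate projector in $\mathbb C^{\mathcal I}$ onto the neighbors of $j$, and let $c_j^*$ be row $j$ of $C$. The subscript $\mathcal I$ selects rows. Then $\operatorname{rank}D_j\le2d$ and
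$$\frac{\theta d}2I\preceq\sum_{j\in\mathcal J}D_j\preceq2dI,\qquad
\frac pd\sum_{j\in\mathcal J}\|D_jC_{\mathcal I}Hc_j\|^2\le\|\mathcal C(H)\|_F^2. \tag{10}$$
A *local family* consists of projectors $\Pi_j\preceq D_j$, $j\in\mathcal J$, that depend only on $\Gamma_{\mathcal I}$. For a block pattern, we also require them to coincide within each group.

#### 2) What the data control

**Lemma 1.** Let $\Omega\succeq0$ be a deterministic $n\times n$ matrix of trace at most one, and let $\{\Pi_j\}$ be a local family. Outside a negligible event, there is a set $\mathcal J'\subset\mathcal J$ with $|\mathcal J\setminus\mathcal J'|\le\xi p$ such that, for all $N\in\mathbb C^{\mathcal I\times n}$,
$$\sum_{j\in\mathcal J'}\|\Pi_jN\Omega^{1/2}\|_F^2\lesssim p\sum_{j\in\mathcal J}\|\Pi_jN\Omega^{1/2}c_j\|^2+\lambda\|N\|_F^2. \tag{11}$$

*Proof.* Condition on $\Gamma_{\mathcal I}$. The vectors $u_j:=\sqrt p\,\Omega^{1/2}c_j$ are independent, and $\sum_j\|u_j\|^2\le L^2p$ on $\mathcal E$.

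*General patterns.* We use the trace-exponential potential of [19] as a selection rule, in the spirit of [20]. For Hermitian $Z$, let $\mathcal X_j(Z)$ be the self-adjoint operator $N\mapsto\Pi_jNZ$. It is positive semidefinite if $Z$ is, and $\exp\mathcal X_j(Z)=\mathrm{id}+\mathcal X_j(\mathrm e^Z-I)$.

Set $b:=8L^2/\xi$ and $Z_j:=(\alpha\Omega-u_ju_j^*)/b$, with $\alpha\in(0,1]$ chosen below. On $\mathcal E$, all but at most $\xi p/2$ indices satisfy $\|u_j\|^2\le b/4$. For these indices, $\|Z_j\|\le1$ and $Z_j^2\preceq2(\alpha^2\Omega^2+\|u_j\|^2u_ju_j^*)/b^2$. Hence,
$$\mathrm e^{Z_j}-I\preceq Z_j+Z_j^2\preceq\big(2\alpha\Omega-\tfrac12u_ju_j^*\big)/b.$$

Start from $\mathcal S=0$ and examine the indices in order. Retain $j$, and add $\mathcal X_j(Z_j)$ to $\mathcal S$, if doing so does not increase $\operatorname{trace}\mathrm e^{\mathcal S}$. At step $j$, the positive functional $Z\mapsto\operatorname{trace}(\mathrm e^{\mathcal S}\mathcal X_j(Z))$ equals $\operatorname{trace}(\Psi_jZ)$, where $\Psi_j\succeq0$ is determined by the earlier steps.

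The Golden–Thompson inequality $\operatorname{trace}\mathrm e^{\mathcal S+\mathcal X}\le\operatorname{trace}(\mathrm e^{\mathcal S}\mathrm e^{\mathcal X})$ [21] shows that an index with $\|u_j\|^2\le b/4$ is retained unless
$$u_j^*\Psi_ju_j<4\alpha\operatorname{trace}(\Psi_j\Omega).$$
By (G4), this event has conditional probability at most $4\mathrm e\alpha/\tau^2$. Take $\alpha$ to be a small multiple of $\tau^2$, depending only on $\ell$ and $\eta$. The event then occurs for more than $\xi p/2$ indices with probability at most $2^p(4\mathrm e\alpha/\tau^2)^{\xi p/2}\le\mathrm e^{-\nu p}$.

Let $\mathcal J'$ be the retained set. The final potential is at most $pn$, so $\mathcal S\preceq\log(pn)\,\mathrm{id}$. Evaluating this quadratic form at $N$ gives (11).

*Block patterns.* Groups that do not meet $\mathcal I$ have $\Pi_j=0$ and are retained. Every other group contains at least $4h$ elements of $\mathcal J$, where $h:=\lfloor\theta d/8\rfloor\ge\theta d/16$. Fix such a group. Let $\tilde C_0$ and $\tilde\Gamma$ be the rows of $C_0$ and $\Gamma$ indexed by these elements, and let
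$$U:=(\sqrt p\,\tilde C_0+\tau\tilde\Gamma)\,\Omega^{1/2},$$
whose rows are the $u_j^*$.

Let $P_1$ project onto the $\min\{h,n\}$ leading eigenvectors of $\Omega$. Choose a projector $\Lambda$ of rank $2h$ that annihilates the range of $\tilde C_0P_1$ and the $h$ leading left singular vectors of $U(I-P_1)$. It can be chosen as a function of $\tilde\Gamma(I-P_1)$, and is then independent of $\tilde\Gamma P_1$. For every $x$,
$$\tau\|\Lambda\tilde\Gamma P_1\Omega^{1/2}x\|\le\|Ux\|+\frac{\|U\|_F}{\sqrt h}\|x\|,\qquad
\|(I-P_1)\Omega^{1/2}x\|\le\frac{\|x\|}{\sqrt h}.$$

As a map between the ranges of $P_1$ and $\Lambda$, the matrix $\Lambda\tilde\Gamma P_1$ is standard, with $2h$ rows and at most $h$ columns. By (G1) and (G3), there is $t=t(\ell,\eta)>0$ such that its least singular value is at least $t\sqrt h$, except with probability $\exp(-4(\nu+1)d/\xi)$. There are at most $p/d$ groups, and they are independent. The event that more than $\xi p/(4d)$ of them fail is therefore negligible. In addition, at most $\xi p/(4d)$ groups have $\|U\|_F^2>4L^2d/\xi$.

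Discard both kinds of groups, which removes at most $\xi p$ indices. Each remaining group satisfies
$$d\,\|\Omega^{1/2}x\|^2\lesssim\|Ux\|^2+\|x\|^2.$$
Let $x^*$ run through the rows of $\Pi_jN$, and sum over the groups. Projectors of different groups have orthogonal ranges, so (11) follows with $\lambda=1$. ∎

For a local family and a set $\mathcal K\subset\mathcal J$, let $\Pi(\mathcal K)$ be the spectral projector of $\sum_{j\in\mathcal K}\Pi_j$ for the eigenvalues that are at least $\theta d/4$.

**Lemma 2.** Let $\Omega_1,\Omega_2\succeq0$ be deterministic, with traces at most one and $\|\Omega_2\|\le1/k$. Let $\{\Pi_j\}$ be a local family such that

- $\operatorname{rank}\Pi_j\ge\operatorname{rank}D_j-(\ell+1)k$;
- $\Pi_j$ annihilates the $k$ leading left singular vectors of $D_jC_{0,\mathcal I}\Omega_2^{1/2}$.

Outside two negligible events, there is a set $\mathcal K$ with $\operatorname{rank}\Pi(\mathcal K)\ge(1-\eta/2)p$ such that every matrix $F=N_1\Omega_1^{1/2}+\Omega_2^{1/2}N_2$ satisfies
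$$\|\Pi(\mathcal K)C_{\mathcal I}F\|_F^2\lesssim\frac pd\sum_{j\in\mathcal J}\|\Pi_jC_{\mathcal I}Fc_j\|^2+\frac\lambda d\|N_1\|_F^2+\frac1k\|N_2\|_F^2. \tag{12}$$

*Proof.* We have
$$\omega_j:=\|\Pi_jC_{\mathcal I}\Omega_2^{1/2}\|\le\frac{\|D_jC_{0,\mathcal I}\Omega_2^{1/2}\|_F}{\sqrt k}+\frac{\|D_j\Gamma_{\mathcal I}\Omega_2^{1/2}\|}{\sqrt p}.$$
By (10), the squares of the first terms sum to at most $2d/k$. The function $\psi:=(\sum_j\|D_j\Gamma_{\mathcal I}\Omega_2^{1/2}\|^2)^{1/2}$ is $\sqrt{2d/k}$-Lipschitz in $\Gamma_{\mathcal I}$, and (G1) gives $\mathbf E\psi^2\lesssim pd/k$. By concentration, $\sum_j\omega_j^2\lesssim d/k$ outside a negligible event.

Let $\mathcal J_1$ consist of the indices with $\omega_j^2\le\sum_i\omega_i^2/(\xi p)$. It omits at most $\xi p$ elements of $\mathcal J$, and
$$p\sum_{j\in\mathcal J_1}\|\Pi_jC_{\mathcal I}\Omega_2^{1/2}N_2c_j\|^2\lesssim\frac dk\sum_{j}\|N_2c_j\|^2\lesssim\frac dk\|N_2\|_F^2.$$
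Replacing $\Pi_j$ by zero outside $\mathcal J_1$ gives another local family. Apply Lemma 1 to it with $\Omega=\Omega_1$ and $N=C_{\mathcal I}N_1$, and put $\mathcal K:=\mathcal J_1\cap\mathcal J'$. This yields
$$\frac{\theta d}4\|\Pi(\mathcal K)C_{\mathcal I}N_1\Omega_1^{1/2}\|_F^2\lesssim p\sum_j\|\Pi_jC_{\mathcal I}Fc_j\|^2+\frac dk\|N_2\|_F^2+\lambda\|N_1\|_F^2.$$
Since $\|\Omega_2^{1/2}N_2\|_F^2\le\|N_2\|_F^2/k$, inequality (12) follows.

It remains to bound the rank. The positive semidefinite matrix $\sum_{\mathcal J}D_j-\sum_{\mathcal K}\Pi_j$ has trace at most $4\xi pd+(\ell+1)kp\le5\xi pd$. By (10), its quadratic form is at least $\theta d/4$ on unit vectors in the kernel of $\Pi(\mathcal K)$. This kernel thus has dimension at most $20\xi p/\theta=2\theta p$, and the rank is at least $(1-4\theta)p=(1-\eta/2)p$. ∎

#### 3) Observability from the remaining outputs

The next proof splits the sphere according to small-ball probability, a strategy familiar from least singular value estimates [22].

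**Lemma 3.** Let $P$ be a deterministic projector of rank at most $\ell k$, let $P_\perp:=I-P$, and define
$$\Phi(v):=[\,P_\perp v\ \ P_\perp Av\ \cdots\ P_\perp A^{\ell-1}v\,].$$
Let $\Pi$ be a projector in $\mathbb C^{\mathcal I}$ that depends only on $\Gamma_{\mathcal I}P$, and let $\delta\in(0,1]$. Outside a negligible event, $\operatorname{rank}\Pi\ge(1-\eta/2)p$ implies
$$\|\Phi(v)\|\le\delta\|v\|+M_\delta\|\Pi C_{\mathcal I}\Phi(v)\|_F\qquad\text{for all }v. \tag{13}$$
Here, $M_\delta\ge1$ is a power of $2\kappa/(\tau\beta\delta)$ whose exponent depends only on $\ell$ and $\eta$.

*Proof.* Condition on $\Gamma_{\mathcal I}P$, which is independent of $\Gamma_{\mathcal I}P_\perp$, and assume the rank bound. We will choose $\delta=\delta_1\ge\dots\ge\delta_{\ell+1}$. For $1\le i\le\ell$, let $\mathcal V_i$ be the deterministic set of unit vectors for which $i$ is the largest index with $\sigma_i(\Phi(v))>\delta_i$.

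We claim that $\mathcal V_i$ is covered by at most
$$(3/\delta_{i+1})^{2(i\mu+\ell k+\ell)}\le(3/\delta_{i+1})^{2i(1-3\eta/4)p}$$
balls of radius $\lesssim\delta_{i+1}$. For $i=\ell$, this follows from $n\le\ell\mu$.

Let $i<\ell$ and $v\in\mathcal V_i$. The first $i+1$ columns of $\Phi(v)$ have least singular value at most $\delta_{i+1}$. Hence, $\|P_\perp q(A)v\|\le(1+\sqrt\ell)\delta_{i+1}$ for a polynomial $q$ of degree at most $i$ whose coefficient vector lies in a fixed $\delta_{i+1}$-net of the unit sphere. This net has at most $(3/\delta_{i+1})^{2\ell}$ points.

Factor $q(z)=q_0\prod_t(a_tz-b_t)$ with $|a_t|+|b_t|=1$. The sum of the absolute values of the coefficients is submultiplicative, so $|q_0|\ge1$. Each matrix $a_tA-b_tI$ is bounded below by $\beta/3$ on a subspace of codimension at most $\mu$. This follows from Assumption 2 if $|a_t|\ge1/3$, and from $\|A\|\le1$ otherwise.

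Intersecting preimages of these subspaces and of $\ker P$, we find that $P_\perp q(A)$ has at most $i\mu+\ell k$ singular values below $(\beta/3)^\ell$. The vector $v$ is within distance $\lesssim\delta_{i+1}$ of the unit ball in the span of the corresponding right singular vectors. A $\delta_{i+1}$-net of this ball, for each $q$, proves the claim. After doubling the radius, we may take the centers in $\mathcal V_i$.

Suppose that some $v\in\mathcal V_i$ has $\|\Pi C_{\mathcal I}\Phi(v)\|_F\le\delta_{\ell+1}$. On $\mathcal E$, one of the centers $v'$ then has $\|\Pi C_{\mathcal I}\Phi(v')\|_F\lesssim\delta_{i+1}$. By (G2), this has probability at most $(M_1\delta_{i+1}/\delta_i)^{2i\operatorname{rank}\Pi}$ for each center, where $1\le M_1\lesssim1$. The union over the centers has probability at most
$$\big(3M_1\,\delta_{i+1}^{\eta/4}/\delta_i\big)^{2ip}.$$
With $\delta_{i+1}:=(\delta_i/(3M_1\ell\mathrm e^\nu))^{4/\eta}$, the union over $i$ is negligible. Outside it, every unit vector satisfies either $\|\Phi(v)\|\le\delta$ or $\|\Pi C_{\mathcal I}\Phi(v)\|_F>\delta_{\ell+1}$. Since $\|\Phi(v)\|\le\sqrt\ell$, inequality (13) holds for any $M_\delta\ge\sqrt\ell/\delta_{\ell+1}$. ∎

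#### 4) Factorization through a Gramian

By homogeneity, assume $g(Y)=1$, and put $\rho_i:=(1+\lfloor m\|e_i^*Y\|\rfloor)/m$. Then $\rho_i\ge\|e_i^*Y\|$ and $\sum_i\rho_i\le2$. The vector $\rho$ takes at most $\binom{2m}m\le4^m$ values, and every exceptional event below depends on $Y$ only through $\rho$.

With $D_\rho:=\operatorname{diag}(\rho)$, define
$$\begin{bmatrix}W&H_1\\H_1^*&W'\end{bmatrix}:=\int_0^\infty
\begin{bmatrix}\mathrm e^{At}BD_\rho^{1/2}\\ \mathrm e^{At}Y^*D_\rho^{-1/2}\end{bmatrix}
\begin{bmatrix}\mathrm e^{At}BD_\rho^{1/2}\\ \mathrm e^{At}Y^*D_\rho^{-1/2}\end{bmatrix}^*\mathrm dt.$$
Then $H=-H_1-H_1^*$, $\operatorname{trace}W\le2\kappa$, and $\operatorname{trace}W'\le\kappa$. Positive semidefiniteness gives $H_1=W^{1/2}\Theta W'^{1/2}$ for a contraction $\Theta$ [21]. Therefore,
$$H=NW^{1/2}+W^{1/2}N^*,\qquad\|N\|_F^2\le\kappa. \tag{14}$$

Let $S$ index the $\min\{k,m\}$ largest $\rho_i$, with ties broken by a fixed rule. The rows of $Y$ outside $S$ have total squared norm at most $2/k$. Let $P$ project onto the span of the $\min\{k,n\}$ leading eigenvectors of $W$ and the columns of $A^iB_S$, $0\le i\le\ell-2$. Then $\operatorname{rank}P\le\ell k$ and $\|P_\perp WP_\perp\|\le2\kappa/k$. Thus, the matrices
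$$\Omega_1:=\frac{W+P/k}{2\kappa+\ell},\qquad\Omega_2:=\frac{P_\perp WP_\perp+P/k}{2\kappa+\ell}$$
meet the hypotheses of Lemma 2. We will use the fact that $FF^*\preceq c\,\Omega$ implies $F=\Omega^{1/2}\Theta$ with $\|\Theta\|\le\sqrt c$. Put
$$\chi:=\|\mathcal C(H)\|_F+k^{-1/2}.$$

#### 5) Estimate of $P_\perp H$

By (14), $P_\perp H=N_1\Omega_1^{1/2}+\Omega_2^{1/2}N_2$ with $\|N_1\|_F,\|N_2\|_F\lesssim1$. Let $\Pi_j\preceq D_j$ be the largest projector that annihilates both the singular vectors specified in Lemma 2 and the range of $D_jC_{\mathcal I}P$. This local family depends only on $\Gamma_{\mathcal I}P$, and $\Pi_jC_{\mathcal I}P_\perp H=\Pi_jC_{\mathcal I}H$. Lemma 2 and (10) provide a projector $\Pi=\Pi(\mathcal K)$ of rank at least $(1-\eta/2)p$ with
$$\|\Pi C_{\mathcal I}P_\perp H\|_F\lesssim\chi. \tag{15}$$
The set $\mathcal K$ may depend on all of $\Gamma$. We therefore apply Lemma 3 to each of its at most $2^p$ possible values, with $\delta$ chosen below.

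Let $T$ project onto the orthogonal complement of the columns of $A^iB_S$, $0\le i\le\ell-2$. For $\ell=1$, we have $T=I$. Every square matrix $H$ satisfies the telescoping identity
$$A^jH-H(-A^*)^j=\sum_{i=0}^{j-1}A^{j-1-i}\,\mathcal A(H)\,(-A^*)^i. \tag{16}$$
Take $j<\ell$, substitute $\mathcal A(H)=\mathcal B(Y)$, and multiply by $P_\perp$ on the left and by $T$ on the right. The contributions of the rows in $S$ vanish, so
$$\|P_\perp A^jHT-P_\perp H(-A^*)^jT\|_F\lesssim k^{-1/2}. \tag{17}$$
By (15) and (17), $\|\Pi C_{\mathcal I}P_\perp A^jHT\|_F\lesssim\chi$ for all $j<\ell$. Applying (13) to the columns of $HT$ and using (17) again gives
$$\|P_\perp H(A^*)^jT\|_F\lesssim\delta\|H\|_F+M_\delta\chi,\qquad0\le j<\ell. \tag{18}$$

To remove $T$, we show that every vector $x$ satisfies
$$\|x\|\le(1+2\ell^2/\beta)\,\omega,\qquad\omega:=\max_{0\le j<\ell}\|TA^jx\|. \tag{19}$$
This is trivial for $\ell=1$. Otherwise, write
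$$A^jx=\sum_{i=0}^{\ell-2}A^iB_S\,a_{j,i}+TA^jx,$$
and set $a_{j,-1}=a_{j,\ell-1}=0$. Multiply the $j$th identity by $A$ and subtract the next one. Assumption 2 gives $\|a_{j,i-1}-a_{j+1,i}\|\le2\omega/\beta$ for $0\le j\le\ell-2$ and $0\le i\le\ell-1$. The chain $a_{0,i},a_{1,i+1},\dots,a_{\ell-1-i,\ell-1}$ ends at zero, so $\|a_{0,i}\|\le2\ell\omega/\beta$. This proves (19).

Apply (19) to the columns of $(P_\perp H)^*$. By (18),
$$\|P_\perp H\|_F\lesssim\delta\|H\|_F+M_\delta\chi. \tag{20}$$

#### 6) Estimate of $PH$ and conclusion

Write $H=P_\perp H+PHP+PHP_\perp$. Absorb $PHP$ into the term with $\Omega_1$, and $PHP_\perp$ into the term with $\Omega_2$. Since $H$ is Hermitian, this gives $H=N_1'\Omega_1^{1/2}+\Omega_2^{1/2}N_2'$ with
$$\|N_1'\|_F\lesssim1+\sqrt k\,\|H\|_F,\qquad\|N_2'\|_F\lesssim1+\sqrt k\,\|P_\perp H\|_F.$$
Now use the deterministic local family that annihilates only the singular vectors specified in Lemma 2. That lemma and (10) provide a projector $\Pi'$ of rank at least $p/2$ with
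$$\|\Pi'C_{\mathcal I}H\|_F\lesssim\chi+\sqrt{\lambda k/d}\,\|H\|_F+\|P_\perp H\|_F. \tag{21}$$
The projector $\Pi'$ is one of at most $2^p$ deterministic projectors, and $\operatorname{rank}P\le p/4$. By (G3), $\|Px\|\lesssim\|\Pi'C_{\mathcal I}Px\|$ for all $x$, outside at most $2^p$ negligible events. Hence,
$$\|PH\|_F\lesssim\|\Pi'C_{\mathcal I}H\|_F+\|P_\perp H\|_F.$$
Combining this with (20) and (21), we obtain
$$\|H\|_F\le M_0\Big(\big(\delta+\sqrt{\lambda k/d}\big)\|H\|_F+M_\delta\chi\Big),$$
where $1\le M_0\lesssim1$ does not depend on $\delta$. Choose $\delta:=1/(4M_0)$, so that $M_\delta\lesssim1$. Then choose $a$ so large that $M\ge\max\{16M_0^2,\ 2M_0M_\delta\}$. The terms containing $\|H\|_F$ on the right are absorbed, and (5) follows.

We have excluded at most $4^m(4+2^{p+1})$ negligible events. Since $m\le n\le\ell p$, their union meets $\mathcal E$ with probability at most $\mathrm e^{-p}$. ∎

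### C. Proof of Proposition 2

After a unitary change of state coordinates, $B$ consists of the first $m$ columns of the identity. Pad all $m\times n$ matrices with zero rows, so that $\mathcal B(Y)=Y+Y^*$. Let $S$ be the row support of $Y_1$. We construct $\Delta=\Delta_1+\Delta_2+\Delta_3$.

*Shrinking the rows outside $S$.* Let $\vartheta$ be the $4s$-th largest row norm of $\hat Y$ outside $S$, or zero if there are fewer rows. Let $\Delta_1$ vanish on $S$. Outside $S$, let its rows be those of $\hat Y$, scaled down to norm $\vartheta$ whenever they are longer. With $b:=g(\Delta_1)\ge4s\vartheta$, we have
$$\|\Delta_1\|_F^2\le\vartheta b\le b^2/(4s).$$
The matrix $U:=\hat Y-\Delta_1$ has fewer than $4s$ nonzero rows outside $S$, and $g(U)=g(\hat Y)-b$.

*Making the block $S^c\times S^c$ skew-Hermitian.* For each pair $i\ne j$ in $S^c$, replace the larger in modulus of $U_{ij}$ and $U_{ji}$ by minus the conjugate of the other. Remove the real parts of the diagonal entries in this block. Call the result $U-\Delta_2$.

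No entry increases in modulus. Thus, $g(U-\Delta_2)\le g(U)$, and $\Delta_2$ vanishes on the zero rows of $U$. On this block,
$$\Delta_2+\Delta_2^*=U+U^*=Z-\Delta_1-\Delta_1^*.$$
Only one entry of each pair was changed, so $\|\Delta_2\|_F\le\|Z\|_F+2\|\Delta_1\|_F$. Hence, $g(\Delta_2)\le2\sqrt s\,\|Z\|_F+2b$.

*Correcting the rows in $S$.* The matrix $Z':=Z-\mathcal B(\Delta_1+\Delta_2)$ vanishes on $S^c\times S^c$. Let $\Delta_3$ be supported on the rows in $S$, with blocks $Z'_{SS}/2$ and $Z'_{SS^c}$. Then $\mathcal B(\Delta_3)=Z'$ and $\|\Delta_3\|_F\le\|Z\|_F+\|\Delta_1\|_F$. Hence, $g(\Delta_3)\le\sqrt s\,\|Z\|_F+b/2$.

All three matrices vanish on the padded rows, and $\mathcal B(\Delta)=Z$. Moreover,
$$g(\hat Y-\Delta)\le g(\hat Y)-\tfrac12b+\sqrt s\,\|Z\|_F,\qquad g(\Delta)\le\tfrac72b+3\sqrt s\,\|Z\|_F.$$
Eliminating $b$ gives (6). ∎

### D. Proof of Theorem 2

Suppose that $\mathcal A(H)=\mathcal B(Y)$, where $Y$ has at most $s$ nonzero rows. The pair $(-\mathcal A^{-1}(V)+tH,\ tY)$ is admissible for small real $t$. By hypothesis, $(CHC^*)\circ E=0$ therefore forces $H=0$.

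It follows that no nonzero matrix $H_1$ satisfies both $H_1C^*=0$ and $\mathcal A(H_1)=B_SF$ with $|S|\le s$. Otherwise, one of $H_1+H_1^*$ and $\mathrm i(H_1-H_1^*)$ would be a nonzero $H$ of the excluded kind.

1) Suppose that $Av=zv$ and $Cv=0$ with $v\ne0$, and let $b$ be a column of $B$. The nonzero matrix $H_1:=(A+\bar zI)^{-1}bv^*$ satisfies $\mathcal A(H_1)=bv^*$ and $H_1C^*=0$, a contradiction.

2) Let $r:=\lceil n/p\rceil$. The case $r=1$ is immediate. Otherwise, since $(r-1)p<n$, there is $v\ne0$ with $CA^iv=0$ for $0\le i\le r-2$. The vectors $v,\dots,A^{r-1}v$ are linearly independent, because a dependence would produce an unobservable invariant subspace.

Suppose that $\sum_{j<r}A^jB_Sa_j=0$ with the $a_j$ not all zero, and define
$$H_1:=\sum_{j<r}\sum_{i<j}A^{j-1-i}B_Sa_jv^*(-A^*)^i.$$
Then $H_1C^*=0$. Applying (16) to each matrix $B_Sa_jv^*$ and summing gives
$$\mathcal A(H_1)=-B_S\sum_{j<r}a_jv^*(-A^*)^j.$$
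The right-hand side is nonzero by linear independence. Hence, $H_1\ne0$, which is again a contradiction.

3) For a fixed $S$ of size $s$, the matrices $\mathcal A^{-1}(\mathcal B(Y))$ with $Y$ supported on $S$ form a real vector space of dimension $n^2-(n-s)^2$. The data map is injective on this space. Its target has real dimension equal to the number of ones in $E$. ∎

### E. Proof of Proposition 3

By (G1), $\|A-A_0\|\le1/(2\kappa)$ with probability at least $1-\mathrm e^{-n}$ if $c_0$ is small. All events below are intersected with this one. Then $\|A\|\le1$, and the Gramian $W_0$ in the statement satisfies $A^*W_0+W_0A\preceq-I/2$. Thus, $A$ is Hurwitz and its Gramian is at most $2W_0\preceq\kappa I$.

*First rank condition.* Let $h:=\lfloor n/\ell\rfloor$, so that $\max\{2,n/(2\ell)\}\le h\le\mu$. If $A-zI$ has more than $\mu$ singular values below $\beta$, then $|z|\le2$, and its first $n-h$ columns have least singular value below $\beta$. Take a $\beta$-net of the disk $|z|\le2$ and apply (G3). The probability of this event is at most
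$$25\beta^{-2}(30/\tau)^{2n}(2\beta/\tau)^{2h}.$$
Since $2h-2\ge n/(2\ell)$, this is at most $\mathrm e^{-n}/2$ when $a'$ is large enough in terms of $\ell$.

*Second rank condition.* Fix $S$ with $|S|\le k$, and set $U_0:=B_S$. For $j\le\ell-2$, let $U_{j+1}\Theta_j$ be the QR factorization of the component of $AU_j$ orthogonal to $U_0,\dots,U_j$. The matrix $U_j$ is determined by $\Gamma'U_0,\dots,\Gamma'U_{j-1}$ and is orthogonal to $U_0,\dots,U_{j-1}$. Thus, $\Gamma'U_j$ is conditionally standard.

In an orthonormal basis of the complement, that component has at least $n-\ell k\ge n/2$ more rows than columns. By (G3), the least singular value of $\Theta_j$ is below $\beta_1$ with probability at most $(20/\tau)^{2n}(2\beta_1/\tau)^n$. If $\beta_1$ is a large absolute power of $\tau/2$, the union over all $j$ and $S$ has probability at most $\mathrm e^{-n}/2$.

In the orthonormal basis $U_0,\dots,U_{\ell-1}$, the matrix $[\,B_S\ \cdots\ A^{\ell-1}B_S\,]$ is block upper triangular, with blocks of norm at most one. Its diagonal blocks are $I$ and the products $\Theta_{j-1}\cdots\Theta_0$, whose inverses have norm at most $\beta_1^{-\ell}$. Back substitution bounds the norm of its inverse by a power of $2/\tau$ that depends only on $\ell$. Enlarging $a'$ completes the proof. ∎
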